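\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hF}{\widehat{\mathcal{F}}}

\title{Bounds on Secret Sharing for Seven Matroid Ports\\ Without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof, checkable by hand, of G\"urp{\i}nar's lower bounds on the information ratio of perfect secret sharing for the seven ports of the matroids $AG(3,2)'$, $F_8$ and $Q_8$. The earlier proofs solve linear programs with thousands of unknowns. We replace these programs by one lemma, which bounds a conditional entropy of the secret from both sides, and a few Shannon inequalities for each port. All seven bounds are recovered, and two are slightly improved: $57/50$ becomes $97/85$, and $23/20$ becomes $38/33$. G\"urp{\i}nar's separate result on guessing numbers is not treated.
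\end{abstract}

\section{Introduction}

Our purpose is to explain, without a computer, why certain small access structures need shares that are larger than the secret.

In a secret sharing scheme every participant receives a share. The accepted coalitions can compute the secret from their shares, and the others learn nothing about it. The information ratio compares the largest share with the secret. For the port of a matroid, Shannon-type inequalities alone give no lower bound above $1$, so these access structures are a standard test for non-Shannon-type arguments.

Beimel, Livne and Padr\'o \cite{BLP} and Metcalf-Burton \cite{MB} gave explicit arguments of this kind for the V\'amos matroid. Farr\`as, Kaced, Mart\'in and Padr\'o \cite{FKMP} treated the seven ports of $AG(3,2)'$, $F_8$ and $Q_8$ by linear programming with the Ahlswede--K\"orner lemma. G\"urp{\i}nar improved their seven bounds by combining the copy lemma with symmetries. His theorem is the main result of \cite{G22} and the first of the two main results of \cite{G24} (Theorem~4.6 in the arXiv version). Its proof solves, for each port, a linear program on twelve random variables, which means $4095$ entropies and $67\,596$ elemental inequalities. Bamiloshin and Farr\`as \cite{BF} later reported matching bounds from linear programs with up to four Ahlswede--K\"orner extensions. We know of no earlier proof that avoids a computer.

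We prove this theorem in full as Theorem~\ref{thm:main}; Table~\ref{tab:bounds} compares the values. The second main result of \cite{G24}, the bound $1847/276$ on the guessing number of the graph $R^-$, is an independent statement, and we do not give a new proof of it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|l|l|}
\hline
Access structure & Bound in \cite{FKMP} & Bound in \cite{G22,G24} & Bound proved here\\
\hline
$\cA$ & $9/8$ & $57/50=1.14$ & $97/85=1.1411\ldots$\\
$\cA^*$ & $33/29$ & $52/45$ & $52/45$\\
$\cF$ & $9/8$ & $17/15$ & $17/15$\\
$\cF^*$ & $42/37$ & $8/7$ & $8/7$\\
$\hF$ & $42/37$ & $23/20=1.15$ & $38/33=1.1515\ldots$\\
$\cQ$ & $9/8$ & $17/15$ & $17/15$\\
$\cQ^*$ & $33/29$ & $8/7$ & $8/7$\\
\hline
\end{tabular}
\caption{Lower bounds on the information ratio.}\label{tab:bounds}
\end{table}

The idea is as follows. Each of the seven structures has a participant $c$ who can recover the secret with either of two pairs $X$ and $Y$, although $X\cup Y$ is forbidden. Suppose that the shares are small and that a variable $W$ carries approximately the information common to $X$ and $Y$. Then $c$ and $W$ almost determine the secret. On the other hand, a few further coalitions force $c$ and $W$ to know almost nothing about it. Lemma~\ref{lem:key} makes both statements exact, and copies of the secret and the shares supply the variable $W$.

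Several ingredients are borrowed. Copying is due to Zhang and Yeung \cite{ZY}, see also \cite{DFZ}. The quantity $\Delta$ below is the error term in the inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV}. The use of repeated copies follows Mat\'u\v{s} \cite{Mat} and Csirmaz \cite{Csi}, and symmetry is used as in \cite{GR,G22}. Most of our choices of what to copy are adapted from \cite{G24}, where they are inspired by \cite{FKMP}. Our contribution is the common lemma and the explicit deductions from it.

Sections~\ref{sec:prelim} and~\ref{sec:sym} recall the standard tools, with their proofs. Section~\ref{sec:ss} describes the access structures and proves the bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Information Inequalities and Copies}

All random variables have finite range, and juxtaposition denotes a joint variable or a union of sets. We use the chain rule and the Shannon inequalities $I(X:Y|Z)\ge0$ without comment. Put
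\[
\Delta(X,Y,Z)=I(X:Y|Z)+I(X:Z|Y)+I(Y:Z|X).
\]

\begin{lemma}[Copy Lemma \cite{ZY,DFZ}]
Let $P$ and $Z$ be sub-tuples of a tuple of random variables. The tuple can be extended by a variable $Z'$ such that $(P,Z')$ is distributed as $(P,Z)$, and $Z'$ is independent of the whole tuple given $P$.
\end{lemma}

\begin{proof}
Draw $Z'$ with fresh randomness from the conditional distribution of $Z$ given $P$.
\end{proof}

We call $Z'$ a \emph{copy of $Z$ over $P$}. More generally, a new variable $W$ is \emph{attached to $P$} if it is independent of the original tuple given $P$. If $W$ is attached to $XY$, then for all sub-tuples $F,G$ of the original tuple
\begin{equation}\label{eq:attach}
I(W:G|XF)\le I(W:FGY|X)=I(W:Y|X).
\end{equation}

\subsection{Preliminaries of Secret Sharing}

An \emph{access structure} declares each coalition of participants \emph{accepted} or \emph{forbidden}, with supersets of accepted coalitions accepted. A (perfect) \emph{secret sharing scheme} for it is a joint distribution of a secret $s$, with $H(s)>0$, and of one share for each participant. The shares of an accepted coalition must determine $s$, and those of a forbidden coalition must be independent of $s$.

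We identify participants with their shares. For example, $H(14|7)$ is the entropy of the shares of $1$ and $4$ given the share of $7$. The \emph{information ratio} of a scheme is $\max_iH(i)/H(s)$. That of an access structure is the infimum over its schemes.

We always write the ratio of the scheme at hand as $1+\delta$, and choose the base of logarithms so that
\[
H(s)=1,\qquad H(i)\le1+\delta\quad\text{for every participant }i.
\]
Expanding $H(Gs|F)$ in two ways gives, for coalitions $F$ and $G$,
\begin{align}
H(G|F)&=1+H(G|Fs)\ge1&&\text{if $F$ is forbidden and $FG$ is accepted},\label{eq:jump}\\
H(G|F)&=H(G|Fs)&&\text{if $FG$ is forbidden}.\label{eq:flat}
\end{align}

\section{Symmetries}\label{sec:sym}

An \emph{automorphism} of an access structure is a permutation of the participants that preserves the accepted coalitions. A scheme is \emph{symmetric} if $H(\sigma F)=H(F)$ for every coalition $F$ and every automorphism $\sigma$. The entropies $H(Fs)$ are then invariant as well.

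\begin{lemma}\label{lem:sym}
For every scheme there is a symmetric scheme for the same access structure whose information ratio is no larger.
\end{lemma}

\begin{proof}
Run one independent instance of the scheme for each automorphism $\sigma$, and in that instance give participant $i$ the share of $\sigma(i)$. The tuple of secrets is the new secret. The result is a scheme for the same access structure. After normalization, the entropy of a coalition $F$ is the average of the old values $H(\sigma F)$.
\end{proof}

\section{Secret Sharing}\label{sec:ss}

\subsection{Access Structures From Matroids}\label{sec:structures}

The participants $1,\ldots,7$ are the points of the Fano plane with lines
\[
123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356.
\]
Start by accepting exactly the coalitions that contain a line. Each of the seven structures of \cite{FKMP,G24} is obtained by reversing the status of the coalitions listed under it, and of no others:
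\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c|c}
\cA&\cA^*&\cF&\cF^*&\hF&\cQ&\cQ^*\\
\hline
1247&356&1247,\,1256&356,\,347&356,\,1256&356,\,1247,\,1256&356,\,347,\,1247
\end{array}
\]
No matroid theory is needed below.

The permutation $(47)(56)$ is an automorphism of all seven structures. The structures $\cA$ and $\cA^*$ also have the automorphisms $(12)(56)$, $(14)(36)$ and $(17)(35)$. The group that these generate induces all permutations of $\{1,2,4,7\}$. Each line other than $356$ contains exactly two points of this set, so the group is transitive on each of the following:
\begin{itemize}
\item the points $3,5,6$;
\item the twelve pairs with one point in $1247$ and one in $356$;
\item the complements of the six lines other than $356$, among them $1256$, $1346$ and $2345$.
\end{itemize}

\subsection{Frames}

\begin{definition}[Frame]
A \emph{frame} consists of two-element coalitions $X,Y$, a coalition $E$ and participants $c,p$ such that
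\[
Xc,\ Yc,\ Epc,\ EpY,\ EXY\ \text{ are accepted},\qquad XY,\ Ec,\ EY,\ EpX\ \text{ are forbidden}.
\]
We allow $p\in X$. Given a scheme, the \emph{parameters} of the frame are
\begin{gather*}
\eta=H(c|XYs),\qquad \lambda=I(c:XY),\qquad j=I(X:Y|sc),\\
\beta=H(pc|E)-H(p|EY)-H(c|EpX).
\end{gather*}
\end{definition}

Table~\ref{tab:frames} lists the four frames that we use, with their nine coalitions in the order of the definition.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|ccccc|l|l|}
\hline
Frame&Structures&$X$&$Y$&$c$&$E$&$p$&Accepted&Forbidden\\
\hline
I&$\cF,\cQ,\hF$&37&15&4&2&6&347, 145, 246, 1256, 12357&1357, 24, 125, 2367\\
II&$\cF^*,\cQ^*$&15&26&4&37&1&145, 246, 1347, 12367, 123567&1256, 347, 2367, 1357\\
III&$\cA^*,\hF$&14&27&5&36&1&145, 257, 1356, 12367, 123467&1247, 356, 2367, 1346\\
IV&$\cA$&56&12&3&4&7&356, 123, 347, 1247, 12456&1256, 34, 124, 4567\\
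\hline
\end{tabular}
\caption{Frames in the seven access structures.}\label{tab:frames}
\end{table}

For the rest of this subsection fix a scheme and a frame. We first bound the parameters. By \eqref{eq:jump},
\begin{equation}\label{eq:small}
\lambda=H(c)-1-\eta\le\delta-\eta\le\delta,\qquad\beta\le H(pc|E)-2\le2\delta.
\end{equation}
Since $Xc$ and $Yc$ are accepted and $c$ is forbidden, $j=H(X|c)+H(Yc)-H(XYc)-1$. We have $H(X|c),H(Y|c)\le2+2\delta$ and $H(XYc)\ge H(XY)+1$, so
\begin{align}
j+H(XY|c)&\le3+4\delta,\label{eq:j1}\\
j+H(XY)&\le H(Yc)+2\delta,\label{eq:j2}\\
j+H(X|Y)&\le1+3\delta.\label{eq:j3}
\end{align}
Here \eqref{eq:j3} follows from \eqref{eq:j2} by subtracting $H(Y)$. Both also hold with $X$ and $Y$ exchanged.

\begin{lemma}\label{lem:key}
If $W$ is attached to $XY$, then
\[
1-\beta-I(W:X|Y)-I(W:Y|X)\ \le\ H(s|cW)\ \le\ \lambda+I(X:Y|W)-I(X:Y|scW).
\]
\end{lemma}

\begin{proof}
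Since $Ec$ is forbidden and $Epc$ determines $s$,
\begin{align*}
1-H(s|cW)&\le I(s:W|Ec)\le I(pc:W|E)\\
&\le H(pc|E)-H(p|EYW)-H(c|EpXW)\\
&=\beta+I(W:p|EY)+I(W:c|EpX).
\end{align*}
The lower bound now follows from \eqref{eq:attach}. For the upper bound, both $Xc$ and $Yc$ determine $s$, so
\[
H(s|cW)+I(X:Y|scW)=I(X:Y|cW)\le I(X:Y|W)+I(c:Y|XW).
\]
The last term is at most $I(c:XYW)=\lambda$.
\end{proof}

\begin{proposition}\label{prop:three}
The parameters of a frame satisfy
\begin{align}
1&\le\beta+\lambda+\Delta(X,Y,E),\label{eq:copyE}\\
1&\le\beta+3\lambda+j\le5\delta+j,\label{eq:one}\\
2&\le2\beta+8\lambda+j\le12\delta+j.\label{eq:two}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:copyE}, apply Lemma~\ref{lem:key} to a copy of $E$ over $XY$.

Now put $C=sc$. Since $Yc$ determines $s$, we have $I(C:X|Y)=I(c:X|Y)$, and likewise with $X$ and $Y$ exchanged. Hence
\begin{equation}\label{eq:leak}
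I(C:X|Y)\le\lambda,\qquad I(C:Y|X)\le\lambda.
\end{equation}
Take two successive copies $C',C''$ of $C$ over $XY$. Given $XY$, the variables $C,C',C''$ are independent and identically distributed. Therefore $I(X:Y|CC')$ and $I(X:Y|C'C'')$ have the same value $k\ge0$. Also
\[
I(C'C'':X|Y)\le2H(C|Y)-2H(C|XY)\le2\lambda,
\]
and similarly $I(C'C'':Y|X)\le2\lambda$. Lemma~\ref{lem:key} with $W=C'$ and with $W=C'C''$ gives, respectively,
\[
1\le\beta+3\lambda+j-k,\qquad1\le\beta+5\lambda+k.
\]
Together with \eqref{eq:small}, the first inequality gives \eqref{eq:one}, and the sum of the two gives \eqref{eq:two}.
\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:main}
The information ratios of $\cA$, $\cA^*$, $\cF$, $\cF^*$, $\hF$, $\cQ$ and $\cQ^*$ are at least
\[
\frac{97}{85},\quad\frac{52}{45},\quad\frac{17}{15},\quad\frac87,\quad\frac{38}{33},\quad\frac{17}{15}\quad\text{and}\quad\frac87,
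\]
respectively.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sym} it suffices to bound $\delta$ for a symmetric scheme.

\medskip\noindent\textbf{The structures $\cF$ and $\cQ$.}
Use frame I. By \eqref{eq:jump}, $H(X|Y)\ge H(X|EY)\ge1$, so $j\le3\delta$ by \eqref{eq:j3}. Then \eqref{eq:two} gives $\delta\ge2/15$.

\medskip\noindent\textbf{The structures $\cF^*$ and $\cQ^*$.}
Use frame II, in which $XY=1256$ and $c=4$. The coalition $147$ is forbidden, so \eqref{eq:small}, \eqref{eq:flat} and \eqref{eq:jump} give
\[
\beta+2\le H(14|7)=H(14|7s)\le H(1256|7s)+H(4|1256s)=H(1256|7)-1+\eta.
\]
By symmetry and \eqref{eq:j1}, $H(1256|7)=H(1256|4)\le3+4\delta-j$. Thus $\beta+j\le4\delta+\eta$. Now \eqref{eq:one} gives $1\le4\delta+\eta+3\lambda\le7\delta$, that is, $\delta\ge1/7$.

\medskip\noindent\textbf{The structures $\cA^*$ and $\hF$.}
Use frame III, in which $X=14$, $Y=27$, $c=5$, $E=36$ and $p=1$. Put $u=H(X|E)-1$ and $m=\beta+u$. Since $p\in X$,
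\[
\beta\le H(Xc|E)-1-H(c|EX)=u,
\]
so $2\beta\le m$. By \eqref{eq:jump}, both $H(X|EY)$ and $H(Y|EX)$ are at least $1$. With \eqref{eq:j3} this gives
\[
\Delta(X,Y,E)\le\bigl(H(X|E)-1\bigr)+\bigl(H(X|Y)-1\bigr)+\bigl(H(Y|X)-1\bigr)\le u+6\delta-2j.
\]
Hence \eqref{eq:copyE} and twice \eqref{eq:one} yield
\begin{equation}\label{eq:pair}
1\le m+\lambda+6\delta-2j,\qquad2\le m+6\lambda+2j.
\end{equation}
Moreover $\beta\le H(1)+H(5|3)-2$ by \eqref{eq:small}, and $H(5|3)=H(6|3)$ by symmetry. Adding $u=H(14|36)-1$, we get
\begin{equation}\label{eq:m}
m\le\delta-2+H(146|3).
\end{equation}
It remains to bound $H(146|3)$.

In $\cA^*$ we argue as in the previous case. By \eqref{eq:flat}, \eqref{eq:jump}, symmetry and \eqref{eq:j1},
\[
H(146|3)\le H(1247|3s)+H(6|1247s)=H(1247|5)-1+\eta\le2+4\delta-j+\eta.
\]
So $m\le5\delta-j+\eta$. As $\lambda\le\delta-\eta$, the inequalities \eqref{eq:pair} give $1\le12\delta-3j$ and $2\le11\delta+j$. The first plus three times the second gives $\delta\ge7/45$.

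In $\hF$ frame I is also available; write $j_{\mathrm I}$ for its parameter $j$. For that frame, \eqref{eq:j2} with $X$ and $Y$ exchanged reads $j_{\mathrm I}+H(1357)\le H(347)+2\delta$, and \eqref{eq:one} gives $j_{\mathrm I}\ge1-5\delta$. By symmetry,
\[
H(146|3)=H(157|3)\le H(47|3)+2\delta-j_{\mathrm I}\le1+9\delta.
\]
So $m\le10\delta-1$ by \eqref{eq:m}. The sum of the inequalities \eqref{eq:pair} gives $3\le2m+13\delta\le33\delta-2$, that is, $\delta\ge5/33$.

\medskip\noindent\textbf{The structure $\cA$.}
Use frame IV, in which $X=56$, $Y=12$ and $c=3$, and put $P=1256$. Let $s'3'4'7'$ be a copy of $s347$ over $P$, and put $W=s'3'$. For a sub-tuple $Z$ of $s347$, with corresponding part $Z'$ of the copy, define
\[
J(Z)=I(Z':P|347)=H(Z'|347)-H(Z|P).
\]
We bound $J(s3)$ from both sides.

For the lower bound, $147$ is forbidden and $1247$ is accepted, so
\[
1\le H(2|147)\le H(2|1W)+I(W:P|47)\le H(2|1W)+I(W:3|47)+J(s3).
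\]
By \eqref{eq:jump}, $H(2|1W)=H(2|13s)\le\delta$. By \eqref{eq:jump}, \eqref{eq:attach} and \eqref{eq:leak},
\[
I(W:3|47)\le I(3:4567)+I(W:3|4567)\le\delta+I(W:Y|X)\le2\delta.
\]
Therefore
\begin{equation}\label{eq:A1}
J(s3)\ge1-3\delta.
\end{equation}

For the upper bound, note that $347$ determines $s$, and that $s3$ and $s'3'$ are exchangeable. Lemma~\ref{lem:key} then gives
\begin{equation}\label{eq:A2}
J(s3)-J(3)=I(s':P|3'347)\le H(s'|3's3)=H(s|3W)\le\delta+j.
\end{equation}
Put $\rho=H(4|3P)$, so that $I(4:7|3P)\le\rho$. The term $H(Z'|347)$ of $J(Z)$ is submodular in $Z$, and $3'4'7'$ determines $s'$. Hence
\begin{equation}\label{eq:A3}
J(s3)+J(3)\le J(347)+J(3)\le J(34)+J(37)+\rho.
\end{equation}
To bound $J(34)$, write $Z=34$ and split $P$ into $U=16$ and $V=25$. By \eqref{eq:attach},
\[
J(34)\le I(Z':UV|Z)\le I(U:V|Z)+I(Z':U|VZ)+I(Z':V|UZ)\le\Delta(16,25,34).
\]
In the same way $J(37)\le\Delta(15,26,37)$. By the symmetries listed in Section~\ref{sec:structures}, both of these values of $\Delta$ equal $6H(P)-3H(13)-3H(34P)$. Now $H(34P)\ge H(P)+1+\rho$ by \eqref{eq:jump}, and \eqref{eq:j2} gives $j+H(P)\le H(123)+2\delta\le H(13)+1+3\delta$. Thus
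\begin{equation}\label{eq:A4}
J(34),\ J(37)\le3\bigl(H(P)-H(13)-1-\rho\bigr)\le3(3\delta-j-\rho).
\end{equation}
Adding \eqref{eq:A2} and \eqref{eq:A3}, and using \eqref{eq:A1} and \eqref{eq:A4}, we obtain
\[
2-6\delta\le2J(s3)\le19\delta-5j.
\]
So $2\le25\delta-5j$. Adding five times the inequality $2\le12\delta+j$ from \eqref{eq:two} gives $\delta\ge12/85$.
\end{proof}

\begin{remark}
The first case uses nothing but the existence of a frame, so every access structure with a frame has information ratio at least $17/15$. An example is the V\'amos port $\mathcal V^*$, for which \cite{G24} reports no improvement. In the labelling used there, $(X,Y,c,E,p)=(45,12,3,6,7)$ is a frame.
\end{remark}

\section{Conclusion}

The seven bounds have one source: a variable attached to $XY$ must satisfy both inequalities of Lemma~\ref{lem:key}. A single frame gives $17/15$. The larger values come from relations between the parameters of a frame, which follow from the symmetries, from a second frame, or, for $\cA$, from a larger copy. We do not claim that any of the seven bounds is tight.

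\end{document}
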